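# Failure of Local Quadratic Convergence of a Quasi-Newton Method for Inverse Eigenvalue Problems with Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse iteration method of Friedland, Nocedal and Overton is locally Q-quadratically convergent if the prescribed eigenvalues are distinct and the Jacobian is nonsingular. We study it, in exact arithmetic, when eigenvalues are repeated. Without orthogonalization, it diverges from almost every nearby starting vector on an explicit well-posed problem. With orthogonalization, we consider large Gaussian problems with a planted solution and a fixed number of coincidences among the eigenvalues. With probability tending to one, the method converges to non-solutions from open sets arbitrarily near the solution. For one double eigenvalue and comparable gaps, with probability at least $1/2-o(1)$ there is also an open cone of nearby starting vectors from which convergence is R-quadratic but not Q-quadratic.

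## 1 Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_n$, put $A(c)=\sum_j c_jA_j$, and let $\lambda_1(c)\le\dots\le\lambda_n(c)$ be its eigenvalues. For prescribed $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem asks for a zero $c^*$ of
$$f(c)=(\lambda_1(c)-\lambda_1^*,\dots,\lambda_n(c)-\lambda_n^*)^T.$$
We call $c^*$ *well-posed* if $\|f(c)\|\ge \mathrm{const}\,\|c-c^*\|$ near $c^*$, with a positive constant.

Method II of Friedland, Nocedal and Overton [3] replaces the eigenvectors in Newton's method by the results of one step of inverse iteration. Chan, Xu and Zhou [2] observed that these vectors are not orthogonal, which invalidates the original convergence proof. They showed that the loss of orthogonality is harmless when the $\lambda_i^*$ are distinct.

For multiple eigenvalues, the vectors sharing a shift are orthogonalized in [3]. Shen, Li and Yao [6] gave a corrected proof of quadratic convergence in this case, under a nonsingularity hypothesis that bounds the inverses of the approximate Jacobians. Sun and Sun [7] analyze Newton's method under a related hypothesis.

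We ask whether Method II is locally convergent at a multiple eigenvalue when no such bound is assumed, and whether orthogonalization makes it so. Both answers are negative. Loss of orthogonality can outrun quadratic convergence, and the orthogonalized method has stable false solutions.

We describe the two methods in §2 and state the results in §3. The method without orthogonalization is treated in §4. For the other method, we expand one step in §5, prove two probabilistic lemmas in §6, and complete the proofs by induction in §7. Some remarks follow in §8.

## 2 The Algorithms

Let $\Lambda=\operatorname{diag}(\lambda_i^*)$. A *cluster* is a maximal set of indices with the same $\lambda_i^*$. Blocks of matrices always refer to clusters, and $\operatorname{bl}B$ is the block diagonal part of $B$. If the clusters have sizes $m_1,\dots,m_p$, we put
$$d=\sum_j m_j(m_j-1)/2 .$$

**Method II**

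Given $c^1$, let $Q_1=[q_1^1,\dots,q_n^1]$ contain orthonormal eigenvectors of $A(c^1)$, in increasing order of the eigenvalues. For $k=1,2,\dots$:

(i) Solve $J_kc^{k+1}=\lambda^*$, where $[J_k]_{ij}=(q_i^k)^TA_jq_i^k$. That is,
$$(q_i^k)^TA(c^{k+1})q_i^k=\lambda_i^*,\qquad 1\le i\le n. \tag{1}$$

(ii) Obtain $q_i^{k+1}$ by normalizing $(A(c^{k+1})-\lambda_i^*I)^{-1}q_i^k$.

**Method II′**

Proceed as in Method II, but follow step (ii) by Gram–Schmidt orthogonalization within each cluster. Equivalently, the columns of $Q_{k+1}$ in each cluster are orthonormal, and
$$A(c^{k+1})Q_{k+1}-Q_{k+1}\Lambda=Q_kR_k \tag{2}$$
with $R_k$ block diagonal and upper triangular.

We use exact arithmetic and no stopping test. Signs of columns are immaterial. As is usual in inverse iteration, we allow a shifted matrix to be singular, provided that its range and the first right-hand side span $\mathbb R^n$. The first new vector is then its null vector. Equation (2) still determines $Q_{k+1}$ up to signs, because the preimage of the span of the first $l$ right-hand sides has dimension $l$.

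## 3 The Convergence Rate

The theorem of [2] states that if $d=0$ and $f'(c^*)$ is nonsingular, then Method II satisfies $\|c^{k+1}-c^*\|\le\mathrm{const}\,\|c^k-c^*\|^2$ for every $c^1$ near $c^*$. For $d>0$ this can fail completely.

**Theorem 1** *There is a problem with $n=23$, one eigenvalue of multiplicity six, and a well-posed solution $c^*$, such that for almost every $c^1$ near $c^*$, Method II is well defined and $\|c^k\|\to\infty$.*

The remaining results concern typical problems. After an orthogonal similarity and a linear change of parameters, a solvable problem with $\Lambda\ne0$ has
$$A_n=\Lambda,\qquad c^*=(0,\dots,0,1)^T.$$
"Almost every problem" refers to Lebesgue measure on $(A_1,\dots,A_{n-1})$. In a *Gaussian problem* these matrices are independent and standard Gaussian for the Frobenius inner product.

**Theorem 2** *Let $d\ge1$ and $p\ge2$. For almost every problem, $c^*$ is well-posed, and there are an analytic curve $c(s)$ with $c(0)=c^*$ and orthogonal matrices $Q(s)$ such that, for small $s\ne0$:*

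*(a) $f(c(s))\neq0$, and Method II′ with $Q_1=Q(s)$ gives $c^k=c(s)$ for all $k\ge2$.*

*(b) For every orthogonal $Q_1$ sufficiently near $Q(s)$, Method II′ converges to a non-solution.*

Theorem 2 prescribes $Q_1$ directly. The next two theorems use the standard initialization by the eigenvectors of $A(c^1)$.

**Theorem 3** *Fix $d\ge1$. With probability tending to one as $n\to\infty$, uniformly over all spectra with this value of $d$, a Gaussian problem has the following property. There is $\gamma>0$ such that, for all small $\epsilon$, the ball $\|c^1-c^*\|<\epsilon$ contains an open set of relative volume at least $\gamma\epsilon^d$ on which Method II′ is well defined and*
$$\sup_k\|J_k^{-1}\|\le(\gamma\epsilon)^{-1},\qquad c^k\to c^\infty,\qquad \|f(c^\infty)\|\ge\gamma\epsilon .$$

The inverse Jacobians are bounded along each of these sequences. Hence, in a convergence theorem that assumes such a bound, the radius of convergence must depend on the bound.

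**Theorem 4** *Let $d=1$, and let the gaps between consecutive distinct $\lambda_i^*$ lie in a fixed interval $[1,C_0]$. With probability at least $1/2-o(1)$ as $n\to\infty$, a Gaussian problem has the following property. There are $\kappa\in(0,1)$ and a nonempty open cone such that, for all sufficiently small $c^1-c^*$ in the cone, Method II′ converges R-quadratically to $c^*$, but*
$$\lim_{k\to\infty}\left(\frac{\|c^{k+1}-c^*\|}{\|c^k-c^*\|^2}\right)^{1/k}=\kappa^{-1/2}>1 .$$

Thus Q-quadratic convergence fails on a fixed fraction of every small ball. The distinction between the two rates was raised for the Cayley transform method by Chan, Bai and Morini [1].

The false solutions arise as follows. If $A(c)$ has eigenvalues $\lambda_i^*\pm t$, then the two bisectors of the corresponding eigenvectors satisfy (1), and inverse iteration exchanges them. These are the two-cycles that Parlett and Kahan found for the Rayleigh quotient iteration, where they are unstable; see [5, Chapter 4]. We show that for Method II′ they are stable. We use scaled coordinates along the kernel of a singular Jacobian, a device familiar from Newton's method at singular points [4].

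## 4 Loss of Orthogonality

**Proof of Theorem 1:** The parameters are $c=(M,\beta,\gamma)$, with $M$ symmetric of order six. Put $\alpha=M_{66}$. Choose linear forms $g_1,\dots,g_{14}$ whose common kernel is the seven-dimensional space of matrices $N\oplus\alpha I_3$, with $N$ symmetric of order three. Define
$$A(c)=M\oplus\operatorname{diag}\big(\gamma+g_1(M),\dots,14\gamma+g_{14}(M),15\gamma\big)\oplus\begin{pmatrix}\beta+\gamma+\alpha&\alpha\\ \alpha&\beta-\gamma-\alpha\end{pmatrix}.$$
Take $c^*=(0,17,1)$. The prescribed eigenvalues are $0$ (six times), $1,\dots,15$, $16$ and $18$. Near $c^*$, the residual $f$ bounds $M$, then $\gamma-1$, then $\beta-17$, so $c^*$ is well-posed.

The vectors $q_i^k$ respect the direct sum. The scalar summands in (1) force $\gamma=1$ and $M=N\oplus\alpha I_3$ from the second iterate on.

*The last summand.* Suppose its two vectors are orthonormal, and the one for the eigenvalue $18$ is $(\cos\frac{\phi_k}2,\sin\frac{\phi_k}2)^T$. Then (1) gives
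$$\beta_{k+1}=17,\qquad \alpha_{k+1}=\frac{1-\cos\phi_k}{\cos\phi_k+\sin\phi_k}.$$
The new summand is $17I+B$, with $B^2$ scalar. Inverse iteration therefore multiplies the two vectors by $B+I$ and $B-I$, up to scalars, and they remain orthogonal. Computing the first product gives
$$\phi_{k+1}=\alpha_{k+1}(1+O(\phi_k))=\tfrac12\phi_k^2(1+O(\phi_k)).$$
If $\alpha_1\ne0$, then $\phi_1\neq0$, and for $c^1$ near $c^*$ we obtain
$$|\alpha_{k+1}|\ge(|\phi_1|/3)^{2^k}. \tag{3}$$

*The first summand.* Write its six vectors as $x_i^k=(y_i^k,z_i^k)\in\mathbb R^3\times\mathbb R^3$. If the six matrices $y_i^k(y_i^k)^T$ are independent, there is a unique $S_k=N_k\oplus I_3$ with $(x_i^k)^TS_kx_i^k=0$ for all $i$. Then $J_k$ is nonsingular and $M^{k+1}=\alpha_{k+1}S_k$.

If $S_k$ is also nonsingular, then $x_i^{k+1}$ is parallel to $S_k^{-1}x_i^k$. Independence is preserved, and $(x_i^{k+1})^TS_k^3x_i^{k+1}=0$. By uniqueness,
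$$S_{k+1}=S_k^3. \tag{4}$$

Both conditions hold at $k=1$ for almost every orthonormal basis $\{x_i^1\}$. By analyticity on $SO(6)$, one example suffices. Take $y_i^1$ along the six diagonals of a regular icosahedron, with $\|y_i^1\|^2=1/2$. The matrices $y_i^1(y_i^1)^T$ sum to $I_3$, so these vectors can be completed to an orthonormal basis of $\mathbb R^6$. The Gram matrix of the six matrices has diagonal entries $1/4$ and other entries $1/20$, so it is nonsingular. Finally, $N_1=-I$.

For any orthonormal basis, summing the equations for $S_1$ gives $\operatorname{tr}N_1=-3$. Hence $\|S_1\|_2>1$ unless $N_1=-I$. The latter requires $\|y_i^1\|^2=1/2$, a condition of measure zero. By (3) and (4),
$$\|M^{k+1}\|_2\ge(|\phi_1|/3)^{2^k}\,\|S_1\|_2^{3^{k-1}}\to\infty .$$

It remains to exclude the case that some $M^k$ has an eigenvalue in $\{1,\dots,18\}$. For fixed $M^1$ as above, $\alpha_k$ is a nonconstant analytic function of $\gamma_1$ when $k\ge2$, while $S_{k-1}$ does not depend on $\gamma_1$. So only countably many values of $\gamma_1$ are excluded. $\square$

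## 5 Perturbation Theory

From now on we consider Method II′, with $d\ge1$ and $p\ge2$. Let $\mathcal O$ be the space of all matrices with zero diagonal blocks. Define $Z(x)\in\mathcal O$ for $x\in\mathbb R^n$, and $\rho(\Xi)\in\mathbb R^n$ for $\Xi\in\mathcal O$, by
$$Z(x)_{li}=\frac{A(x)_{li}}{\lambda_i^*-\lambda_l^*},\qquad \rho_i(\Xi)=\sum_l(\lambda_i^*-\lambda_l^*)\,\Xi_{li}^2 .$$

Let $v$ be a unit vector and $P$ a block diagonal orthogonal matrix. We call $(v,P)$ *balanced* if each diagonal block of $P^TA(v)P$ is a direct sum of matrices
$$\begin{pmatrix}0&t_b\\t_b&0\end{pmatrix},\qquad t_b\ge0,$$
in nondecreasing order of $t_b$, preceded by a $1\times1$ zero if the cluster has odd size. The indices $\{b,b+1\}$ of such a summand form a *pair*.

Given a balanced $(v,P)$, we replace every $A_j$ by $P^TA_jP$ and write
$$V=A(v),\qquad T=\operatorname{bl}V,\qquad Z=Z(v).$$
Let $D$ be the matrix of the map $x\mapsto\operatorname{diag}A(x)$, so that $Dv=0$. We call $(v,P)$ *regular* if:

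(R1) the $t_b$ are positive, and distinct within each cluster;

(R2) $D$ has rank $n-1$, and its left null vector $\omega$ has $\omega_b\ne\omega_{b+1}$ for some pair;

(R3) $\omega^T\rho(Z)\ne0$.

**Lemma 1** *Almost every problem has a regular balanced $(v,P)$, and then $c^*$ is well-posed.*

**Proof:** Let $r=\sum_j\lfloor m_j/2\rfloor$. A suitable $P$ exists exactly when each diagonal block of $A(v)$ has spectrum symmetric about zero. This means that the elementary symmetric functions of odd degree of its eigenvalues vanish. In total these are $n-r$ odd equations in $v$. By the Borsuk–Ulam theorem they have a solution on a fixed great sphere $S$ of dimension $n-r$. Since $\Lambda\neq0$, no solution equals $\pm c^*$.

Consider the semialgebraic set of triples (problem, $v$, $P$) with $v\in S$ and $(v,P)$ balanced. The choices of $v$, $P$ and the $t_b$ have $(n-r)+d+r$ dimensions. Each choice confines the problem to an affine space of codimension $n+d$. So the set of triples has the same dimension as the space of problems.

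Condition (R1) fails only for a lower-dimensional set of $t_b$. Now fix $v,P,t_b$, and extend $v,c^*$ to a basis by $x_1,\dots,x_{n-2}$. The matrices $A(x_i)$ and the off-block entries of $V$ are free coordinates on the affine space. The range of $D$ is thus a generic hyperplane containing $\lambda^*$. One such hyperplane has normal $e_b-e_{b+1}$, so (R2) fails only on a proper algebraic subset. Given (R2),
$$\omega^T\rho(Z)=\sum_{\lambda_i^*<\lambda_l^*}\frac{\omega_l-\omega_i}{\lambda_l^*-\lambda_i^*}V_{il}^2 \tag{5}$$
is a nonzero polynomial in the free entries of $V$, because $\omega$ is not constant and $p\ge2$. The irregular triples therefore have smaller dimension, and they project to a null set of problems.

Finally, $\operatorname{bl}A(x)=0$ implies that $x$ is a multiple of $v$, and then $x=0$ because $T\ne0$. The components of $f(c^*+x)$ are the eigenvalues of the blocks of $\operatorname{bl}A(x)$, up to $O(\|x\|^2)$. So $c^*$ is well-posed. $\square$

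Fix a regular $(v,P)$, and scale $\omega$ so that $\omega^T\rho(Z)=1$. Let $\Pi$ be the permutation matrix exchanging the indices in every pair. Then $T=\Delta\Pi=\Pi\Delta$, where $\Delta$ is diagonal, with entries $t_b$ on pairs and $0$ elsewhere.

Let $\mathcal S$ be the space of block diagonal skew-symmetric matrices. For $X\in\mathcal S\oplus\mathcal O$, put
$$\chi(X)=(I+X)C(X),\qquad C(X)=\big(I+\operatorname{bl}(X^TX)\big)^{-1/2}.$$
This is an analytic chart, near $I$, of the matrices whose columns are orthonormal within each cluster.

The *pair entries* of $\Omega\in\mathcal S$ are $\theta_b=\Omega_{b+1,b}$. The diagonal of $T\Omega$ equals $(t_b\theta_b,-t_b\theta_b)$ on each pair and vanishes elsewhere. Hence
$$\psi(\theta)\equiv2\sum_i\omega_i[T\Omega]_{ii}=2\sum_bt_b(\omega_b-\omega_{b+1})\theta_b$$
is a nonzero linear form.

For $\eta\in\mathbb R$, $\Omega\in\mathcal S$ and $\Xi\in\mathcal O$, consider the linear system
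$$A(y)_{ii}+2\tau[T\Omega]_{ii}+2\tau\eta[V\Xi]_{ii}=\rho_i(\Xi),\qquad1\le i\le n, \tag{6}$$
for $(\tau,y)\in\mathbb R\times v^\perp$. Multiplication by $\omega^T$ gives
$$\tau\sigma=\omega^T\rho(\Xi),\qquad \sigma\equiv\psi(\theta)+2\eta\sum_i\omega_i[V\Xi]_{ii}. \tag{7}$$
Each solution $\tau$ of (7) determines a unique $y$. We call $(\eta,\Omega,\Xi)$ *admissible* if $\sigma\ne0$ and $\tau\ne0$.

Put $H=\operatorname{bl}(A(y)+\eta^2\tau^2VZ)$, which is symmetric. We have $[VZ]_{ii}=\rho_i(Z)$ and $[V\Xi]_{ii}=\sum_l(\lambda_i^*-\lambda_l^*)Z_{li}\Xi_{li}$. Completing the square turns (6) and (7) into
$$H_{ii}+2\tau[T\Omega]_{ii}=\rho_i(\Xi-\eta\tau Z), \tag{8}$$
$$\eta^2\tau^2+\tau\psi(\theta)=\omega^T\rho(\Xi-\eta\tau Z). \tag{9}$$

**Lemma 2** *For $s$ near $0$ and $(\eta,\Omega,\Xi)$ near an admissible triple, there are analytic functions $\tau,y,\Omega',\Xi'$ with the following properties. If $s\eta\ne0$, the step from $Q_k=\chi(s\Omega+s\eta\Xi)$ is well defined, $\|J_k^{-1}\|=O(1/|s|)$, and*
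$$c^{k+1}=c^*+s\eta^2(\tau v+sy),\qquad Q_{k+1}=\chi(s\Omega'+s\eta^2\Xi')\Pi. \tag{10}$$
*At $s=0$, the vector $(\tau,y)$ solves (6), and*
$$\Xi'=\tau Z,\qquad \theta_b'=\theta_b+\frac{\rho_{b+1}(\Xi-\eta\tau Z)}{\tau t_b}, \tag{11}$$
$$[\Pi\Omega'\Pi]_{li}=\frac{\Delta_i}{\Delta_l}\Omega_{li}-\frac{[H\Pi]_{li}}{\tau\Delta_l}\qquad(l>i\text{ in one cluster}). \tag{12}$$

**Proof:** The off-block part of $Q_k$ is $s\eta\,\Xi C$, with $C=I+O(s^2)$. Its columns therefore satisfy
$$q_i^T(\Lambda-\lambda_i^*I)q_i=-s^2\eta^2\rho_i(\Xi C),\qquad q_i^TVq_i=2s[T\Omega+\eta V\Xi]_{ii}+O(s^2).$$
Substitute (10) into (1) and divide by $s^2\eta^2$. The result is a linear system for $(\tau,y)$ with analytic coefficients, and it reduces to (6) at $s=0$. Its matrix represents the map $(\tau,y)\mapsto J_k(\tau v/s+y)$. This proves the claims on $\tau$, $y$ and $J_k$.

Write $Q_{k+1}=\chi'\Pi$, and let $C'$ be the normalizing factor in $\chi'$. We seek $R_k=s\eta^2(\tau\Delta+s\tilde R)$, with $\tilde R$ block diagonal and upper triangular. Multiplying (2) by $\Pi$ and dividing by $s\eta^2$ gives
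$$(\Lambda\Xi'-\Xi'\Lambda)C'+(\tau V+sA(y))\chi'=Q_k(\tau T+s\tilde R\Pi).$$
At $s=0$, the off-block part says $\Xi'=\tau Z$. The block diagonal part holds identically at $s=0$, so we divide it by $s$. At $s=0$ it then reads
$$\tau(T\Omega'-\Omega T)+H=\tilde R\Pi .$$
After multiplication by $\Pi$, the strictly lower triangular part is (12). This determines $\Omega'$, since $\Delta_l>0$ whenever $l$ is not first in its cluster. The upper triangular part determines $\tilde R$. The implicit function theorem now applies.

In (12), take $(l,i)=(b+1,b)$. This gives $-\theta_b'=\theta_b-H_{b+1,b+1}/(\tau t_b)$, and (8) yields (11).

It remains to check the convention of §2. Every diagonal entry of $R_k$ is nonzero, except possibly the first in a cluster. So the range of a shifted matrix and the first right-hand side together span a space containing all columns of $Q_k$ in that cluster. The range also contains $e_l+O(s)$ for each $l$ outside the cluster. These vectors span $\mathbb R^n$. $\square$

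We call this an *odd* step. An *even* step starts from $\chi(X)\Pi=\Pi\chi(\Pi X\Pi)$, and is an odd step for the matrices $\Pi A_j\Pi$, which have the same $T$. So Lemma 2 holds for even steps with three changes:

- the factor $\Pi$ moves from $Q_{k+1}$ to $Q_k$;
- $\rho_{b+1}$ is replaced by $-\rho_b$ in (11);
- $\Omega,\Omega',H$ are conjugated by $\Pi$ in (12).

**Lemma 3** *Let $\psi(\theta^0)=-1$. For $(s,\theta)$ near $(0,\theta^0)$ there is an analytic $\bar X(s,\theta)\in\mathcal S\oplus\mathcal O$, with pair entries $\theta$, which is fixed by the odd and even maps $\Omega+\Xi\mapsto\Omega'+\Xi'$ with $\eta=1$. At $(0,\theta^0)$ it has $\Xi=Z$ and $\tau=\sigma=1$. The corresponding iterate $\bar c(s,\theta)$ satisfies $\|f(\bar c)\|\ge\mathrm{const}\,|s|$.*

**Proof:** Put $\chi=\chi(s\Omega+s\Xi)$ and $\bar c=c^*+s(\tau v+sy)$. We solve
$$E\equiv A(\bar c)\chi-\chi\Lambda-s\chi(\tau\Delta+s\tilde\Delta)\Pi=0, \tag{13}$$
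where $\tilde\Delta$ is diagonal, constant on each pair, and zero elsewhere. Equivalently, the off-block part of $E$ and the symmetric matrix $\operatorname{bl}(\chi^TE)$ vanish. Divide these by $s$ and $s^2$ respectively. At $s=0$ the equations become
$$\Xi=\tau Z,\qquad \tau(T\Omega-\Omega T)+H=\tilde\Delta\Pi .$$

The diagonal of the second equation is (8) with right-hand side zero. It reduces to $\tau^2+\tau\psi(\theta)=0$, whose simple root $\tau=-\psi(\theta)$ then determines $y$. The entries $(b+1,b)$ determine $\tilde\Delta$. The remaining entries are Sylvester equations for the other entries of $\Omega$. They are nonsingular because, by (R1), different summands of $T$ in one cluster have disjoint spectra. The implicit function theorem therefore solves (13). At $(0,\theta^0)$ we have $\sigma=-1+2=1$.

By (13), both $\chi$ and $\chi\Pi$ satisfy (1) with $\bar c$, and (2) exchanges them. Uniqueness of the step shows that $\bar X$ is fixed. Equation (13) also shows that the eigenvalues of $A(\bar c)$ belonging to a pair are $\lambda_b^*\pm s(\tau t_b+O(s))$. $\square$

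Let $U$ be the space of those $x$ for which every diagonal block of $A(x)$ is scalar. Define the quadratic forms
$$G(x)=\omega^T\rho(Z(x)),\qquad K(x)=G(x)+2\sum_b(\omega_b-\omega_{b+1})\rho_{b+1}(Z(x)).$$
We shall need the following condition.

(S) The map sending $x$ to the traceless parts of the diagonal blocks of $A(x)$ is onto, and each of $G$ and $K$ takes both signs on $U$.

Under (S), the space $U_0=\{a:\operatorname{bl}A(a)\text{ is diagonal}\}$ has dimension $n-d$. Let $\mathcal C\subset U_0$ be the nonempty, relatively open cone on which the diagonal entries increase strictly within each cluster. Note that $\mathcal C+U=\mathcal C$.

**Lemma 4** *Assume (S). Let $c^1=c^*+sa+s^2h$, with $a\in\mathcal C$, $h\in U_0^\perp$ and small $s>0$. Then $Q_1=\chi(s\Omega+s\Xi)$, with $\Omega,\Xi$ analytic in $(s,a,h)$ up to $s=0$. At $s=0$ we have $\Xi=Z(a)$, and every $\Omega\in\mathcal S$ arises from some $h$.*

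**Proof:** Let $M=\operatorname{bl}A(a)$. Solve $A(c^1)\chi=\chi(\Lambda+sM+s^2\tilde M)$, with $\tilde M$ diagonal, in the same way as (13). The equations at $s=0$ are
$$\Xi=Z(a),\qquad M\Omega-\Omega M+\operatorname{bl}\big(A(h)+A(a)Z(a)\big)=\tilde M .$$
Since $a\in\mathcal C$, they are nonsingular and the eigenvalues are correctly ordered. By (S), the off-diagonal entries of $\operatorname{bl}A(h)$ can be prescribed freely. $\square$

## 6 Preliminary Lemmas

In this section the problem is Gaussian and the scaling of $\omega$ is left free. We write $O_P$ and $o_P$ for bounds in probability as $n\to\infty$.

The block diagonal symmetric matrices form a space of dimension $n+d$. In it, the orthogonal complement of $\{\operatorname{bl}A(x)\}$ is a uniformly distributed $d$-dimensional subspace of $\Lambda^\perp$. We may therefore realize this complement as the span of
$$N_j=\Gamma_j-\frac{\langle\Gamma_j,\Lambda\rangle}{\|\Lambda\|_F^2}\Lambda,\qquad1\le j\le d,$$
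where the $\Gamma_j$ are independent standard Gaussian block diagonal matrices, independent of all off-block entries of the problem. The matrix $P\operatorname{diag}(\omega)P^T$ lies in this complement. After scaling $\omega$,
$$P\operatorname{diag}(\omega)P^T=\sum_j\beta_jN_j,\qquad\|\beta\|=1. \tag{14}$$

**Lemma 5** *For fixed $d$, with probability tending to one uniformly in the spectrum, (S) holds for every regular $(v,P)$.*

**Proof:** The target of the map in (S) has dimension $n+d-p\le2d$. For large $n$ the map is almost surely onto, and $U'=\{x\in U:x_n=0\}$ has dimension at least $n-2d-1$.

Fix $L>3d$. Constants below may depend on $L$ and $d$. Mark the $L$ smallest gaps $\lambda_{i+1}^*-\lambda_i^*$. These include all zero gaps, and the largest marked gap $\nu$ is positive. Let $F$ be the set of off-block positions $\{i,l\}$ separated only by marked gaps. Then $F$ is a union of whole blocks, and $|F|\le L^2$. At every other off-block position,
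$$|\lambda_i^*-\lambda_l^*|\ge\nu\max(1,|i-l|-L).$$
Hence, summing over those other positions,
$$\sum_l|\lambda_i^*-\lambda_l^*|^{-1}=O(\nu^{-1}\log n). \tag{15}$$
Also $\|\Lambda\|_F\ge(n-1-L)\nu/2$.

At most $3d$ gaps touch a multiple eigenvalue. We can therefore select at least $(L-3d)/2$ disjoint marked gaps $\{i,i+1\}$ between simple eigenvalues. For each of them, let $x_i\in U'$ be a unit vector maximizing $A(x)_{i,i+1}^2$, subject to $A(x)$ vanishing at all other positions of $F$. Twice this maximum is a chi-squared variable with $n-O(1)$ degrees of freedom. So $A(x_i)_{i,i+1}^2\ge n/3$ with probability tending to one. In the original basis, the off-block entries of $A(x_i)$ outside $F$ are still independent $N(0,1/2)$ variables, independent of the $\Gamma_j$.

Each of $G$ and $K$ has the form $\tilde\omega^T\rho(Z(x))$. Here $\tilde\omega_l=\omega_l$ at simple eigenvalues, and $\tilde\omega_l=O_P(1)$ at the other indices, of which there are at most $2d$. The value of the form at $x_i$ is
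$$\frac{\omega_{i+1}-\omega_i}{\lambda_{i+1}^*-\lambda_i^*}A(x_i)_{i,i+1}^2+\sum_l\tilde\omega_lu_l, \tag{16}$$
where $u_l$ is the contribution to $\rho_l(Z(x_i))$ from positions outside $F$.

For simple $l$, the number $u_l$ does not depend on $P$, and $\mathbb E u_l^2=O(\nu^{-2}\log^2n)$ by (15). Each $N_j$ is centered, is independent of these $u_l$, and has covariance at most the identity. Thus
$$\sum_{l\text{ simple}}[N_j]_{ll}u_l=O_P(\nu^{-1}\sqrt n\log n).$$
On a multiple cluster, $\sum|u_l|$ is bounded by the sum of the squared Frobenius norms of the relevant blocks, each divided by its eigenvalue difference in absolute value. This bound does not depend on $P$, and its mean is $O(\nu^{-1}\log n)$. By (14), the last sum in (16) is therefore $o_P(n/\nu)$, uniformly in $\beta$ and $P$.

The vectors $\big([N_j]_{i+1,i+1}-[N_j]_{ii}\big)_{j=1}^d$ for the selected gaps differ by $o_P(1)$ from independent $N(0,2I_d)$ vectors. With probability tending to one as $L\to\infty$, the convex hull of the latter contains the ball of radius $2$ about the origin. Then, for every unit $\beta$, some selected gap has $\omega_{i+1}-\omega_i\ge1$ and another has $\omega_{i+1}-\omega_i\le-1$. At these two gaps the first term of (16) has modulus at least $n/(3\nu)$, so it determines the sign. Let $n\to\infty$ and then $L\to\infty$. $\square$

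If $d=1$ there is just one pair. Put
$$w=\omega^T\rho(Z),\qquad \alpha_1=(\omega_b-\omega_{b+1})\rho_{b+1}(Z),\qquad \alpha_2=(\omega_b-\omega_{b+1})\rho_b(Z),$$
and define
$$\kappa_1=1+2\alpha_1/w,\qquad \kappa_2=1-2\alpha_2/w .$$

**Lemma 6** *Under the assumptions of Theorem 4, $0<\kappa_1\kappa_2<1$ with probability at least $1/2-o(1)$.*

**Proof:** By (14), $P$ diagonalizes $N_1$, and $v$ spans the kernel of $D$. We take $\beta=1$ and order the pair so that $\omega_b>\omega_{b+1}$. Then $v$ and $P$ are determined, up to signs, by $\Gamma_1$ and the diagonal blocks of the problem. Conditionally on these data, the off-block entries of $V$ are independent centered Gaussians of equal variance. Their scale does not affect $\kappa_1,\kappa_2$, so we take variance one.

Put $u=w-(\alpha_2-\alpha_1)/2$. Direct expansion gives
$$w^2(\kappa_1\kappa_2-1)=2u(\alpha_1-\alpha_2)-(\alpha_1+\alpha_2)^2 .$$
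Exchanging $b$ and $b+1$ in the off-block part of $V$ preserves its distribution, fixes $u$, and exchanges $\alpha_1$ and $\alpha_2$. Since $\alpha_1+\alpha_2\ne0$ almost surely, we have $\kappa_1\kappa_2<1$ with probability at least $1/2$.

The gap assumption gives $\alpha_1,\alpha_2=O_P(\log n)$. By the law of large numbers, with probability tending to one at least $n/10$ gaps between simple eigenvalues have $|\omega_{i+1}-\omega_i|\ge1$. By (5), the conditional characteristic function of $w$ is then bounded by $(1+4t^2/C_0^2)^{-n/40}$. So $w$ has density $O(n^{-1/2})$. It follows that $\kappa_1,\kappa_2\to1$ in probability, and their product is positive with probability tending to one. $\square$

## 7 The Mathematical Induction

We first take $\eta=1$ and fix $\theta^0$ with $\psi(\theta^0)=-1$. Write $X=\Omega+\Xi$ as $\bar X(s,\theta)+\zeta$, where $\theta$ consists of the pair entries of $X$. Let $|\cdot|$ denote the largest modulus of an entry.

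**Lemma 7** *There is a neighborhood $\mathcal N$ of $\bar X(0,\theta^0)$ with the following property. For all small $s\ne0$ and all $X\in\mathcal N$, the iteration from $\chi(sX)$ or $\chi(sX)\Pi$ is well defined, $\sup_k\|J_k^{-1}\|=O(1/|s|)$, and $c^k\to c^\infty$ with $\|f(c^\infty)\|\ge\mathrm{const}\,|s|$.*

**Proof:** We claim that there are $\vartheta<1$ and $\delta>0$ such that both kinds of step satisfy
$$|\zeta'|\le\vartheta|\zeta|,\qquad|\theta'-\theta|\le|\zeta| \tag{17}$$
whenever $|s|,|\theta-\theta^0|,|\zeta|\le\delta$. By Lemma 3, $\zeta'$ and $\theta'-\theta$ vanish identically at $\zeta=0$. By continuity and the mean value theorem, it suffices to compute their derivatives in $\zeta$ at $(s,\theta,\zeta)=(0,\theta^0,0)$.

At this point $\Xi=\tau Z$, so the right-hand side of (8) has zero derivative. The left-hand side depends only on $\tau,y,\theta$, and its derivative in $(\tau,y)$ is invertible, as in Lemma 3. Hence $\tau$, $y$ and $H$ have zero derivative in $\zeta$. By (11), so do $\Xi'$ and $\theta'$. By (12), the derivative permutes the remaining entries of $\Omega$ and multiplies them by ratios $\Delta_i/\Delta_l$, which are less than $1$ by (R1). This proves (17).

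Suppose that $|\theta^1-\theta^0|+|\zeta^1|/(1-\vartheta)<\delta$. By induction, (17) applies at every step, and
$$|\zeta^k|\le\vartheta^{k-1}|\zeta^1|,\qquad|\theta^k-\theta^1|\le|\zeta^1|/(1-\vartheta).$$
The increments of $\theta^k$ are summable, so $\theta^k$ has a limit $\theta^\infty$, and $c^k\to\bar c(s,\theta^\infty)$. The two bounds follow from Lemmas 2 and 3. $\square$

**Proof of Theorem 2:** Apply Lemma 1, and take $c(s)=\bar c(s,\theta^0)$ and $Q(s)=\chi(s\bar X(s,\theta^0))$. By (13), the block columns of $Q(s)$ span invariant subspaces of $A(c(s))$ for disjoint parts of its spectrum, so $Q(s)$ is orthogonal. Lemma 3 gives (a), and Lemma 7 gives (b). $\square$

**Proof of Theorem 3:** By Lemmas 1 and 5 we may assume regularity and (S). Since $\mathcal C+U=\mathcal C$ and $K$ takes both signs on $U$, there is $a\in\mathcal C$ with
$$K(a-v)=0 .$$

We first follow the maps of Lemma 2 at $s=0$, $\eta=1$. Take $\Xi=Z(a)$, and choose $\Omega$, depending continuously on $a$, with $1+\psi(\theta)=G(a-v)$. Then $\tau=1$ solves (9). With this $\tau$, formulas (11) and (12) define a point $X'(a)$ that depends continuously on $a$ and satisfies
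$$\Xi'=Z,\qquad 1+\psi(\theta')=K(a-v)=0 .$$

Apply Lemma 7 with $\theta^0=\theta'$. Every point with pair entries $\theta^0$ and off-block part $Z$ is admissible, and has the same $\tau$, $y$ and $H$ as $\bar X(0,\theta^0)$. By (11) and (12), further steps keep $\theta^0$ and $Z$ fixed and contract $\zeta$ by a fixed factor. So finitely many admissible steps take $X'(a)$ into $\mathcal N$.

This remains true after a small change of $a$, with $\mathcal N$ kept fixed. Since $G$ does not vanish identically on $U_0$, we can thus arrange that $G(a)\ne0$. By (7), $\sigma=G(a)$ in the first step, so that step is admissible too.

Choose $h$ in Lemma 4 to produce our $\Omega$. By continuity, there are fixed balls $B_1\subset U_0$ about $a$ and $B_2\subset U_0^\perp$ about $h$ such that, for all small $s>0$, every
$$c^1\in c^*+sB_1+s^2B_2$$
leads into $\mathcal N$ in the same finite number of steps. This open set has volume $\mathrm{const}\cdot s^{n-d}s^{2d}$. It lies in the ball of radius $\epsilon$ when $s$ is a suitable fixed multiple of $\epsilon$. Lemmas 2 and 7 give the remaining assertions. $\square$

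**Proof of Theorem 4:** By Lemmas 1, 5 and 6 we may assume regularity, (S), and $\kappa\equiv\kappa_1\kappa_2\in(0,1)$. Let $\Omega_0\in\mathcal S$ have pair entry $1$. We write
$$Q_k=\chi(s_k\Omega_0+s_k\eta_k\Xi_k)\Pi^{k-1},$$
and now apply Lemma 2 near $s=\eta=0$. By (7), the triple $(0,\Omega_0,Z)$ is admissible, with $\tau=\tau_0\equiv1/\psi(1)$. By (11), at this triple $\theta'=\kappa_1$ for an odd step and $\theta'=\kappa_2$ for an even step.

Choose $a\in\mathcal C$ with $G(a)K(a)\ne0$, which is possible by (S). Then $(0,\Omega_0,Z(a))$ is also admissible, and its odd step has $\theta'=K(a)/G(a)\ne0$.

Near either triple, Lemma 2 allows us to continue the representation by
$$s_{k+1}=\theta's_k,\qquad\eta_{k+1}=\frac{\tau}{\theta'}\eta_k^2,\qquad\Xi_{k+1}=\Xi'/\tau=Z+O(s_k). \tag{18}$$
For $k\ge2$, as long as $s_k$, $\eta_k$ and $\Xi_k-Z$ stay small, $\tau$ and $\theta'$ are bounded and bounded away from zero. Moreover, the product of two consecutive factors $\theta'$ has modulus at most $(1+\kappa)/2$.

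Suppose that $s_1\eta_1\ne0$ and that $s_1$, $\eta_1$ and $\Xi_1-Z(a)$ are sufficiently small. Induction on (18) then shows that all steps are defined, that $s_k\eta_k\neq0$, and that
$$s_k\to0,\qquad\Xi_k\to Z,\qquad\eta_k\to0,\qquad|\eta_{k+1}|\le\mathrm{const}\,\eta_k^2 .$$
Consequently $s_{k+2}/s_k\to\kappa$. By (10) and (18),
$$c^{k+1}-c^*=s_{k+1}\eta_{k+1}(v+O(s_k)).$$
So the convergence is R-quadratic, and
$$\frac{\|c^{k+1}-c^*\|}{\|c^k-c^*\|^2}=\frac{|\tau_0|+o(1)}{|s_k|}.$$
The $k$th root of this ratio tends to $\kappa^{-1/2}$.

It remains to find the starting vectors. Let $c^1=c^*+\epsilon x$, with $x$ near $a$. As $\epsilon\to0^+$, the matrix $Q_1$ tends, uniformly in $x$, to the block diagonal matrix near $I$ that diagonalizes $\operatorname{bl}A(x)$. At off-block positions the eigenvalue equation reads
$$(\lambda_i^*-\lambda_l^*+O(\epsilon))[Q_1]_{li}=\epsilon[A(x)Q_1]_{li}.$$
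Hence $Q_1=\chi(s_1\Omega_0+\epsilon\Xi_1)$, with $(s_1,\Xi_1)\to(0,Z(a))$ as $(x,\epsilon)\to(a,0)$.

Restrict $x$ to a small closed ball in $\mathbb R^n$ that is close to $a$ but disjoint from $U_0$. For small $\epsilon$, the number $s_1$ is then small and bounded away from zero, so $\eta_1=\epsilon/s_1\to0$ uniformly. The interior of this ball generates the required cone. $\square$

## 8 Concluding Remarks

Newton's method cannot converge to a non-solution, since it satisfies $f(c^k)=J(c^k)(c^k-c^{k+1})$ with bounded Jacobians $J(c^k)$. The false limits in Theorems 2 and 3 are therefore caused by approximating the eigenvectors. A sufficiently strict residual test rejects them, but further iteration does not escape them.

Theorem 3 gives only a lower bound on the volume of the failing set, and we have not determined its true order. The divergence in Theorem 1 can be preceded by a phase of very small errors, during which a practical code would stop. Our results do not concern the modified methods of [3], which replace (1) by a different linear system.
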